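# Federated Dropout: Minimax Convergence Rates and Latency-Optimal Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated dropout shortens each training round by giving every device a subnet, at the price of more rounds. We determine this price, and the best achievable total latency, up to absolute constants for high-dimensional quadratic losses. Let $\kappa$ be the condition number, $\epsilon$ the accuracy, and $\ell=\sqrt\kappa\ln(1/\epsilon)$. With identical data and one local step per round, dropout rates $\gamma_{k,t}$ suffice to train the full model if and only if $\sum_t\min\{1,\sum_k(1-\gamma_{k,t})^2\}$ is at least of order $\ell$. With arbitrary local training at a rate $\gamma\gtrsim1/\kappa$, the optimal number of subnet exchanges is of order $\ell\sqrt\gamma/(1-\gamma)^2$. The lower bounds hold for all randomized algorithms, including those that choose masks adaptively. With heterogeneous data, dropout multiplies the optimal worst-case latency by order $1/(1-\gamma)$. With identical data, it helps when computation is slower than communication, and we give a closed-form allocation that attains the optimal speedup.

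**Index Terms**—Federated edge learning, dropout, oracle complexity, latency, resource allocation.

## I. Introduction

Training a large model at the network edge is limited by the shared spectrum and by the processors of the devices. *Federated dropout* (FedDrop) [2], [3] addresses both limits. A device with dropout rate $\gamma$ downloads, updates and uploads only a fraction $1-\gamma$ of the weights, while the server keeps the whole model. Related schemes select the subnet statically [4], by a rolling window [5], or by importance [6].

Shorter rounds are useful only if the number of rounds does not grow too quickly. Xie et al. [1] posed the problem of choosing dropout rates and bandwidth to minimize the total latency. For small rates, they approximate the subnet gradient as unbiased, with variance proportional to $\gamma/(1-\gamma)$, and optimize the resulting convergence bound. This approximation omits a bias. Even for a quadratic $F$ with Hessian $H$, the rescaled subnet gradient has mean
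$$\nabla F(w)+\frac{\gamma}{1-\gamma}\operatorname{diag}(H)\,w.$$
Other analyses accordingly give convergence to a neighborhood of the solution [7], [8], or to a solution of a modified problem [9]. These results concern particular algorithms. They do not determine what a dropout rate must cost, or whether dropout can lower the optimal latency.

The known lower bounds address other models. For dense gradients of a quadratic, randomized algorithms need $\Omega(\sqrt\kappa)$ queries [10], recently improved to $\Omega(\sqrt\kappa\log(1/\epsilon))$ [11]. These bounds do not depend on the dropout rate, and they do not limit the number of rounds when local steps are allowed. The round bounds of [12] restrict the form of the iterates. The nonconvex time bounds of [13] concern zero-respecting algorithms with uniformly random sparsifiers.

In this paper, we solve the latency problem for quadratic losses over all algorithms. Write $\ell=\sqrt\kappa\ln(1/\epsilon)$. The contributions are as follows.

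- **Convergence under any dropout schedule:** With identical data and one local step, a round is worth $\min\{1,\sum_k(1-\gamma_k)^2\}$ dense gradient steps. A subnet costs $1-\gamma$ but is worth only $(1-\gamma)^2$. No mask selection or aggregation rule improves this by more than a constant.
- **The value of local training:** With arbitrary local training, order $\ell\sqrt\gamma/(1-\gamma)^2$ subnet exchanges are necessary and sufficient. Without dropout, one exchange suffices.
- **Heterogeneous data:** At fixed rates, the optimal number of rounds is of order $\ell/\min_k(1-\gamma_k)^2$. Dropout cannot improve the order of the worst-case latency.
- **Optimal resource allocation:** We find the minimax latency for arbitrary channel and processor speeds. Suppose $K$ equal devices have identical data, model transfer time $a$ and gradient time $c$. Then the optimal speedup from dropout is of order $\sqrt{\min\{K,\lceil c/a\rceil\}}$.

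The main new ingredient is the lower bound. It starts from the planted Wigner instance of [10] and the Gaussian conditioning of [14]. The matching algorithms combine known tools, which are credited where used. The lower bounds apply to every loss class that contains the quadratics, including the training of a linear output layer under squared loss. The upper bounds are proved for quadratics with exact local gradients.

Section II describes the system. Section III gives the convergence results, Section IV solves the allocation problem, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

### A. Federated Learning Model

A server and $K$ devices minimize
$$F(w)=\tfrac12w^\top Hw-b^\top w,\qquad (L/\kappa)I\preceq H\preceq LI,\qquad w\in\mathbb R^d.$$
The parameters $L,\kappa$ are known, and $H,b$ are unknown. Device $k$ holds a loss $f_k$. We consider two settings.

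- **Identical data:** $f_k=F$ for every $k$. This is the noiseless case of [1, Assumption 6].
- **Heterogeneous data:** $K\ge2$ and $F=\sum_kf_k$. Each $f_k$ is a quadratic, not necessarily convex, with $\|\nabla^2f_k\|\le2L$. The dataset weights are absorbed in $f_k$.

An algorithm is *$\epsilon$-accurate* if, on every instance, its output satisfies
$$\mathbb E F(\hat w)-F^*\le\epsilon\,(F(0)-F^*).$$

### B. FedDrop Framework

A *schedule* specifies a keep rate $p_{k,t}=1-\gamma_{k,t}$ and a number $E_{k,t}\ge1$ of local steps for each device and round. It is fixed in advance and may depend on the network resources. We take $p_{k,t}d$ to be an integer that is either zero, for an idle device, or at least two. Each round has three stages.

1. **Generation:** The server chooses sets $S_{k,t}\subset[d]$ with $|S_{k,t}|\le p_{k,t}d$.
2. **Computation:** Each active device makes $E_{k,t}$ adaptive queries. A query is a vector $v$ supported on $S=S_{k,t}$, and its answer is the subnet gradient $(\nabla f_k(v))_S$.
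3. **Aggregation:** The devices report to the server.

The work of one active device in one round is called an *exchange*. In the lower bounds, the masks, queries and output may be arbitrary randomized measurable functions of the available history, and messages are unrestricted. Our algorithms send at most one vector in $\mathbb R^S$ in each direction per exchange.

### C. Latency Model

Let $a_k>0$ be the time for device $k$ to download and upload the full model over the whole band. Let $c_k>0$ be its time to compute a full gradient. As in [1], both scale linearly with the keep rate. With bandwidth shares satisfying $\sum_k\rho_{k,t}\le1$, the round latency and total latency are
$$\mathcal T_t=\max_{k:\,p_{k,t}>0}\;p_{k,t}\Big(\frac{a_k}{\rho_{k,t}}+E_{k,t}c_k\Big),\qquad \mathcal T=\sum_t\mathcal T_t .$$
Consequently,
$$\mathcal T_t\ge\sum_ka_kp_{k,t},\qquad \mathcal T_t\ge c_kp_{k,t}E_{k,t}.\tag{1}$$
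We do not model energy budgets.

## III. Convergence Analysis and Problem Formulation

The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants. Below, $C_0$ is a sufficiently large absolute constant.

**Assumption 1 (Accuracy and conditioning).** We have $\epsilon\le1/2$ and $\kappa\ge C_0$.

**Assumption 2 (Large model).** The total number $Q$ of local steps satisfies $d\ge(\kappa KQ/\epsilon)^{C_0}$.

Some condition like Assumption 2 is needed, since $|S|+1$ queries reveal all of $H_{SS}$. All optimality claims refer to schedules that satisfy it. The step counts of our algorithms are bounded independently of $d$.

### A. Exact Gradient Recovery

The first lemma is the classical two-dimensional partition of a matrix–vector product, with blocks of unequal size.

**Lemma 1.** Suppose a collection of one-step exchanges on a quadratic has keep rates with $\sum_jp_j^2\ge64$. The collection can compute $\nabla F(0)$. Once $\nabla F(0)$ is known, such a collection can compute $\nabla F(w)$ for any $w$.

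*Proof.* Give exchange $j$ a square whose side is the power of two in $(p_j/8,p_j/4]$. The total area exceeds one. Place the squares in decreasing order of size on free dyadic cells of $[0,1)^2$. The free region is always a union of cells of the current size, so the process ends in an exact tiling.

Identify index $i$ with the point $(i-1)/d$. The cell of exchange $j$ becomes a block $I\times J$ with $|I|,|J|\le\lceil p_jd/4\rceil\le p_jd/2$. Use $S=I\cup J$ and query the restriction $w_J$. The entries in $I$ of the answer are $H_{IJ}w_J-b_I$. At $w=0$ these give $b$. For general $w$, summing the block products gives $Hw$. ∎

**Lemma 2.** Accuracy $\epsilon$ is attained in either of the following ways, with the first full gradient taken at zero.

(a) Use $\lceil\sqrt\kappa\ln(2/\epsilon)\rceil$ full gradients.

(b) With identical data, $0<\gamma\le1/2$ and $\tau=\gamma/(1-\gamma)$, use $\lceil6\sqrt{1+\tau\kappa}\ln(2/\epsilon)\rceil$ iterations. Each takes one full gradient and one exchange at dropout rate $\gamma$ with $\lceil2/\tau\rceil$ local steps.

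*Proof.* See Appendix A. ∎

### B. Convergence Analysis

We first treat one gradient step per round, which is the protocol analyzed in [1].

**Theorem 1 (Arbitrary dropout schedules).** Consider identical data and $E_{k,t}=1$. Define
$$\mathcal C=\sum_t\min\Big\{1,\ \sum_k(1-\gamma_{k,t})^2\Big\}.$$
If $\mathcal C\ge200\ell$, the schedule admits an $\epsilon$-accurate algorithm. Conversely, every $\epsilon$-accurate algorithm requires $\mathcal C\gtrsim\ell$.

**Theorem 2 (Local training).** Consider identical data, and suppose every dropout rate must be at least $\gamma$, where $\gamma\kappa\ge C_0$. Allow any numbers of local steps. The least number of exchanges of an $\epsilon$-accurate algorithm is
$$N^*\asymp\frac{\sqrt{\gamma\kappa}}{(1-\gamma)^2}\ln\frac1\epsilon .$$

**Theorem 3 (Heterogeneous data).** With heterogeneous data and any numbers of local steps, every $\epsilon$-accurate algorithm requires
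$$\sum_t(1-\gamma_{k,t})^2\gtrsim\ell\qquad\text{for every device }k.$$
For fixed rates $\gamma_k$, the optimal number of rounds is $\asymp\ell/\min_k(1-\gamma_k)^2$.

*Proof of Theorems 1–3.* See Appendix D. ∎

The lower bounds share one idea. The Hessian hides a vector $y$, and we track the squared projection of $y$ on the span of the queries. This quantity has a ceiling, which the minimizer almost attains. One dense gradient closes only a fraction $O(\kappa^{-1/2})$ of the remaining gap to the ceiling. We show that a long adaptive sequence of subnet queries does no better, provided it touches a small fraction of the Hessian entries. On modified instances, the same holds for all the local steps of one exchange.

**Remark 1 (Convex local losses).** The proof of Theorem 3 uses indefinite local Hessians. For convex local losses, give all of $F$ to device $k$. Theorem 1 then yields the same necessary condition for one-step schedules. At a fixed rate $\gamma_k\ge C_0/\kappa$, Theorem 2 yields it up to a factor $\sqrt{\gamma_k}$ for any numbers of local steps.

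### C. Problem Formulation

Let $\mathcal T^*$ be the infimum of the total latency over all schedules, bandwidth allocations and $\epsilon$-accurate algorithms. Theorem 1 suggests minimizing the duration of a round that is worth one dense gradient. By (1), this leads to
$$\mathscr P:\qquad \Lambda=\min_{p\ge0,\ \|p\|_2=1}\|p\|_\star,\qquad \|p\|_\star=\max\Big\{\sum_ka_kp_k,\ \max_kc_kp_k\Big\}.$$
With shares $\rho_k\propto a_kp_k$, a one-step round lasts at most $2\|p\|_\star$.

## IV. Joint Optimization of Dropout Rate and Bandwidth

**Theorem 4 (Minimax latency).**

(a) With identical data,
$$\mathcal T^*\asymp\min\Big\{\Lambda\ell,\ \min_k(a_k+c_k\ell)\Big\}.$$

(b) With heterogeneous data and all dropout rates at least $\gamma\ge0$,
$$\mathcal T^*\asymp\frac{\ell}{1-\gamma}\Big(\sum_ka_k+\max_kc_k\Big).$$

*Proof.* See Appendix D. ∎

With identical data, one of two designs is therefore optimal up to a constant. The first repeats a solution of $\mathscr P$ with one local step. The second lets a single device train the full model. Although $\mathscr P$ is nonconvex, sorting solves it within a factor of two.

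> **Algorithm 1: Dropout rate and bandwidth allocation**
> 1. Set $\bar p_k=1/\max\{a_k,c_k\}$ and sort the devices by increasing $a_k/\bar p_k$.
> 2. Let $\mathcal A$ be the shortest prefix with $\sum_{k\in\mathcal A}a_k\bar p_k\ge1$. If there is none, take all devices.
> 3. For $k\in\mathcal A$, set $1-\gamma_k=\bar p_k/\|\bar p_{\mathcal A}\|_2$ and $\rho_k\propto a_k\bar p_k$. Leave the other devices idle.

**Lemma 3.** We have $1\le\Lambda\|\bar p_{\mathcal A}\|_2\le2$. The keep rates of Algorithm 1 satisfy $\|p\|_\star\le2\Lambda$.

*Proof.* If $p\ge0$ and $\|p\|_\star\le1$, then $p_k\le\bar p_k$ and $\sum_ka_kp_k\le1$. The greedy solution of the fractional knapsack problem gives
$$\|p\|_2^2\le\sum_k\bar p_kp_k\le\|\bar p_{\mathcal A}\|_2^2 .$$
Hence $1/\Lambda\le\|\bar p_{\mathcal A}\|_2$. Also $\|\bar p_{\mathcal A}\|_\star\le2$, since every $a_k\bar p_k$ and $c_k\bar p_k$ is at most one. Normalizing $\bar p_{\mathcal A}$ proves the remaining claims. ∎

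**Corollary 1 (Equal devices).** Consider identical data with $a_k=a$ and $c_k=c$. Put $J=\min\{K,\lceil c/a\rceil\}$. Then
$$\mathcal T^*\asymp a+\ell\min\Big\{c,\ \sqrt{ac}+\frac c{\sqrt K}\Big\}.$$
The speedup over the best algorithm without dropout is $\asymp\sqrt J$. For $c>a$, it is attained by $J$ devices with dropout rate $1-J^{-1/2}$.

*Proof.* Algorithm 1 selects $J$ devices, so $\Lambda\asymp\max\{a,c\}/\sqrt J$. Theorem 4(a) gives the formula. The optimal latency without dropout is $\asymp a+c\ell$, as shown at the end of Appendix D. ∎

**Remark 2 (Concentrating the band).** The objective of [1] keeps every device active. With identical data, one local step and a common keep rate $p$, this takes $\gtrsim\ell/(p\sqrt K)$ rounds by Theorem 1. Each lasts at least $Kap$, so the latency is $\gtrsim a\sqrt K\,\ell$ and grows with $K$. Because the value of a subnet is quadratic in its size, it is better to concentrate the band. Gradient noise, which is absent from our model, would favor wider participation.

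## V. Conclusion

For large quadratic models, we have determined the convergence cost and the minimax latency of FedDrop up to absolute constants. A subnet is worth the square of its keep rate, and local training saves a factor $\sqrt\gamma$ in exchanges. In the worst case, dropout lowers latency by sharing computation among devices with identical data. It does not relieve a communication bottleneck.

Matching algorithms for noisy gradients and nonquadratic losses remain open. With identical data, the exact number of *rounds* under massively parallel local training also remains open. For that regime, our results determine the exchanges and the latency.

## Appendix A: Proof of Lemma 2

We use Nesterov acceleration with a random preconditioner, as in [15]. The regularization of the blocks follows [16], and the corrected local problem is of the type used in [17].

Let $B$ be a random positive semidefinite matrix with invertible mean $\bar B$. Suppose that, for a fixed matrix $A$ and numbers $\nu,\chi\ge1$,
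$$H\preceq A\preceq\chi H,\qquad BAB\preceq B,\qquad \bar B^{-1}\preceq\nu A.\tag{2}$$
Set $\theta=1/(\nu\sqrt\chi)$ and $\mu=1/(\nu\chi)$. Start at $w=z=0$ and iterate with a fresh $B$:
$$x=\frac{w+\theta z}{1+\theta},\quad g=\nabla F(x),\quad w^+=x-Bg,\quad z^+=(1-\theta)z+\theta x-\frac\theta\mu Bg .$$

Write $|v|^2=v^\top\bar B^{-1}v$ and $\mathcal E=F(w)-F^*+\frac\mu2|z-w^*|^2$. By (2),
$$\mathbb EF(w^+)\le F(x)-\tfrac12g^\top\bar Bg,\qquad \frac{\theta^2}{2\mu}\mathbb E|Bg|^2\le\tfrac12g^\top\bar Bg .$$
Expand $|z^+-w^*|^2$, use convexity of $|\cdot|^2$, and substitute $\theta(z-x)=x-w$. This gives
$$\begin{aligned}\mathbb E\mathcal E^+\le{}&F(x)-F^*+(1-\theta)\Big[\tfrac\mu2|z-w^*|^2+\langle g,w-x\rangle\Big]\\&+\theta\Big[\tfrac\mu2|x-w^*|^2+\langle g,w^*-x\rangle\Big].\end{aligned}$$
Convexity gives $\langle g,w-x\rangle\le F(w)-F(x)$. Since $H\succeq\mu\bar B^{-1}$, the last bracket is at most $F^*-F(x)$. Thus $\mathbb E\mathcal E^+\le(1-\theta)\mathcal E$. Initially $\mathcal E\le2(F(0)-F^*)$, so $\lceil\nu\sqrt\chi\ln(2/\epsilon)\rceil$ iterations suffice.

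For (a), take $A=LI$, $B=I/L$, $\nu=1$ and $\chi=\kappa$.

For (b), take $A=H+\tau LI$ and $\chi=1+\tau\kappa$, so that $\tau LI\preceq A\preceq2LI$. Choose $S$ uniformly among the sets of size $(1-\gamma)d$. The device receives $g_S$, starts at $v=0$, and performs $E=\lceil2/\tau\rceil$ updates
$$v\leftarrow v+\frac{g_S-A_{SS}v}{2L}.$$
It computes $H_{SS}v$ as $(\nabla F(v)-\nabla F(0))_S$. The result is $Bg$, where
$$B=\big[I-(I-A_{SS}/2L)^E\big]A_{SS}^{-1},$$
padded with zeros. Hence $\frac12A_{SS}^{-1}\preceq B\preceq A_{SS}^{-1}$ and $BAB\preceq B$.

For any $w$, the dropout vector $\tilde w=w_S/(1-\gamma)$ has mean $w$ and satisfies $\mathbb E\|\tilde w-w\|^2=\tau\|w\|^2$. Therefore
$$\mathbb E\,g_S^\top A_{SS}^{-1}g_S\ge\mathbb E\big[2\langle g,\tilde w\rangle-\tilde w^\top A\tilde w\big]\ge2\langle g,w\rangle-3w^\top Aw .$$
Maximizing over $w$ gives $\bar B\succeq(6A)^{-1}$. So (2) holds with $\nu=6$. ∎

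## Appendix B: A General Lower Bound

### 1) Hard instances

Fix $\kappa_0\ge120$, and let $r$ be the least integer with $\epsilon^r\le\kappa_0^{-4}$. Put
$$\delta=\epsilon^{r/8},\qquad h=\sqrt{30/\kappa_0},\qquad\lambda=\sqrt{1-h},\qquad\alpha=h\sqrt\delta .$$
Draw $y,\xi\sim N(0,I_m/m)$ and two $m\times m$ GOE matrices $W,W'$, all independent. The matrices have off-diagonal variance $1/m$ and diagonal variance $2/m$. Define
$$M=W+\lambda yy^\top,\qquad H_0=(\lambda+\lambda^{-1})I-M,\qquad b=\xi+\alpha y,$$
and $F_0(v)=\frac12v^\top H_0v-b^\top v$. This is a variant of the instance in [10], with $\lambda<1$ in place of $\lambda>1$. We use it in three ways.

- **Instance I.** Here $m=d$ and $\kappa_0=\kappa$. Every device holds $F_0$.
- **Instance II.** Again $m=d$ and $\kappa_0=\kappa$. Device $k$ holds $F_0(v)-\frac12v^\top W'v$, one other device holds $\frac12v^\top W'v$, and the rest hold zero.
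- **Instance III.** Here $m=\lfloor\gamma d/10\rfloor$, $d'=d-m$, $\beta=m/d'$ and $\kappa_0=\gamma\kappa/180$. Let $X$ be an independent $d'\times m$ matrix with i.i.d. $N(0,1/d')$ entries. Every device holds
$$F_1(u,v)=\tfrac12\|u+Xv\|^2+\beta F_0(v).$$

### 2) Phases

We give the algorithm $b$ for free and organize its queries into *phases*. A phase consists of an adaptive part followed by a *batch*. The batch is a list of arbitrary dense vectors, all chosen before any of them is answered. It returns the full gradients of all local losses at those vectors. The adaptive part has one of three types.

- **Sparse** (I and II). The algorithm obtains $(Mv)_S$ for adaptively chosen pairs with $\operatorname{supp}v\subset S$. The union of the sets $S\times S$ has size at most $m^2/300$. In Instance II it may also query $W'$ freely, and the vectors so used are added to the batch.
- **Single-device** (II). The algorithm obtains $(M+W')v$ for adaptively chosen dense vectors $v$.
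- **Single-mask** (III). The algorithm picks one set $S$ with $|S|\le(1-\gamma)d$ and makes adaptive subnet queries on it.

**Proposition 1.** Suppose an $\epsilon$-accurate algorithm can be organized into $n$ phases of predetermined types, with its output placed in the last batch. Then
$$n\ge\frac{\sqrt{\kappa_0}\ln(1/\epsilon)}{702}.$$

To prove this, run the algorithm $r$ times with fresh randomness, each time recentering the losses at the current output. This is iterative refinement, used similarly in [11]. The recentered gradients can be simulated, because the Hessians are unchanged and the last batch supplies the gradients at the new center. After deleting empty phases, there are $N\le rn$ phases and at most $q=r(2Q+1)$ queries, with $N\le q$.

In Appendices B and C, $o(1)$ denotes a quantity of size at most $(\kappa_0q/\delta)^Cm^{-1/C}$ for an absolute constant $C$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Since $\delta^8\ge\epsilon\kappa_0^{-4}$ and $m\ge d/\kappa$, Assumption 2 makes these errors smaller than any needed fixed power of $\delta/\kappa_0$. The overlaps whose expectations we estimate are bounded by $1+\|y\|^2$. By Cauchy–Schwarz, exceptional events contribute $o(1)$ to these expectations.

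Let $V_j$ be the span of all vectors submitted in phases $1,\dots,j$, including the batches. In Instance III, take only their $v$-parts. Write $P_V$ for the orthogonal projection on $V$, and set
$$e_j=\mathbb E\|P_{V_j}y\|^2,\qquad\psi(e)=\alpha^2+\lambda^2e .$$
Then $e_0=0$, and the fixed point of $\psi$ is $e^*=\alpha^2/h=h\delta$.

**Lemma 4 (Progress in one phase).** Let $\bar e=(e_{j-1}+e_j)/2$. If phase $j$ is sparse, then $e_j\le\psi(\psi(\bar e))+o(1)$. For the other two types, $e_j\le\psi(\bar e)+o(1)$.

This lemma is proved in Appendix C.

### 3) Proof of Proposition 1

We use the following published facts.

- For an $a\times b$ standard Gaussian matrix with $a\ge b$, the singular values lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ [18].
- We have $\Pr(\|W\|>2+t)\le2e^{-mt^2/4}$ [18].
- The expected spectral distribution of $W$ is within Kolmogorov distance $O(m^{-1/4})$ of the semicircle law [19].

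Let $R=((\lambda+\lambda^{-1})I-W)^{-1}$. Since $\lambda+\lambda^{-1}-2\ge h^2/4$, w.h.p. $R\succ0$ and $\|R\|\le4/h^2+o(1)$. The semicircle integrals of $(\lambda+\lambda^{-1}-x)^{-1}$ and its square are $\lambda$ and $\lambda^2/h$. Extend these functions as constants outside $|x|\le2+h^2/8$. The third fact and the Gaussian Poincaré inequality then show that $m^{-1}\operatorname{tr}R$ and $m^{-1}\operatorname{tr}R^2$ are within $o(1)$ of those integrals w.h.p.

Chebyshev's inequality, conditional on $W$, gives w.h.p. and up to $o(1)$,
$$y^\top Ry=\lambda,\qquad\|Ry\|^2=\|R\xi\|^2=\lambda^2/h,\qquad\xi^\top Ry=\xi^\top R^2y=0 .$$
The Sherman–Morrison formula reads
$$H_0^{-1}=R+\frac{\lambda Ryy^\top R}{1-\lambda y^\top Ry}.$$
It follows that w.h.p. $(h^2/6)I\preceq H_0\preceq5I$. Instances I and II are thus admissible w.h.p., with $L=5$. Any other $L$ follows by scaling.

The Hessian of $F_1$ is $U^\top\operatorname{diag}(I,\beta H_0)\,U$, where $U(u,v)=(u+Xv,v)$. W.h.p. $\|X\|\le2$, so $\|U^{\pm1}\|\le3$. Since $\gamma/11\le\beta\le1/9$, the spectrum lies in $[5\beta/(9\kappa_0),9]\subset[9/\kappa,9]$. So Instance III is also admissible w.h.p. Moreover, the relative optimality gap of $F_0$ at $v$ is at most that of $F_1$ at $(u,v)$.

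The minimizer of $F_0$ is $v^*=R\xi+(\alpha/h)Ry+o(1)$. Hence w.h.p.
$$\frac{\langle y,v^*\rangle^2}{\|v^*\|^2}=\frac{e^*}{1+\delta}+o(1).\tag{3}$$

Let $\vartheta=\operatorname{dist}(v^*,V_N)/\|v^*\|\le1$. The output, or its $v$-part, lies in $V_N$. On every admissible instance we therefore have $\mathbb E\vartheta^2\le\kappa_0\epsilon^r=\kappa_0\delta^8$. When $\|y\|^2\le4/3$, the left side of (3) is at most
$$(\|P_{V_N}y\|+\|y\|\vartheta)^2\le\|P_{V_N}y\|^2+4\vartheta .$$
Since $\kappa_0\le\delta^{-2}$, we have $4\sqrt{\kappa_0}\,\delta^4\le\delta e^*$. Taking expectations gives
$$e^*-e_N\le2\delta e^*+o(1).\tag{4}$$

On the other hand, $e^*-\psi(e)=\lambda^2(e^*-e)$. Lemma 4 therefore gives
$$e^*-e_j\ge\frac{s}{2-s}\,(e^*-e_{j-1})-o(1),\qquad s\in\{\lambda^2,\lambda^4\}.$$
As $s/(2-s)\ge s^2\ge\lambda^8$, induction yields $e^*-e_N\ge\lambda^{8N}e^*-o(1)$. Combine this with (4), $h\le1/2$ and $\delta\le1/9$:
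$$e^{-8hN}\le\lambda^{8N}\le3\delta\le\delta^{1/2}=\epsilon^{r/16}.$$
Thus $n\ge N/r\ge\ln(1/\epsilon)/(128h)$, which proves the proposition. ∎

## Appendix C: Proof of Lemma 4

Fix the random seed of the algorithm.

### 1) Gaussian observers

An *observer* reads a bounded number of linear functionals of a standard Gaussian vector. It chooses each functional from the earlier readings. Given the readings, the component of the vector in the span of the functionals is known. The component in their common kernel is standard Gaussian on that kernel. This follows by induction, conditioning on one functional at a time.

Suppose that $\sqrt m\,y$ is a block of the vector, and that the readings determine $V$ and $P_Vy$. Let $\Sigma$ be the conditional covariance of $y$. Since $P_Vy$ is the projection of the conditional mean of $y$,
$$\mathbb E\|P_Vy\|^2\le\mathbb E[1-\operatorname{tr}\Sigma].\tag{5}$$

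We will also use the following bound. Suppose that for each $\Delta\perp V$ the kernel contains a perturbation that moves $y$ by $\Delta$ and has squared length at most $(1+s)m\|\Delta\|^2$ in standardized coordinates. By Cauchy–Schwarz, $\Delta^\top\Sigma\Delta\ge\|\Delta\|^2/(m(1+s))$. Summing over an orthonormal basis of $V^\perp$ gives
$$1-\operatorname{tr}\Sigma\le s+\dim V/m.\tag{6}$$

### 2) Sparse phase

Condition also on $W'$, if it is present. Every answer can then be computed from $b$ and products $Mv$.

**Step 1: Reduction to a thin Gaussian matrix.** Let $v_1,\dots,v_q$ be the Gram–Schmidt basis of the vectors on which $M$ is queried, in order. If necessary, complete the list after the run. Let $P_t$ project on the first $t$ of them. With fresh $g_t'\sim N(0,I/m)$, define
$$g_t=(I-P_t)Wv_t+2^{-1/2}(v_t^\top Wv_t)v_t+P_{t-1}g_t' .$$
Condition on $y,\xi$ and on $Wv_s,g_s'$ for $s<t$. Then $v_t$ is determined, and the compression of $W$ to the range of $I-P_{t-1}$ is still GOE with the same variances. So $g_t\sim N(0,I/m)$ conditionally. The $m\times(q+2)$ matrix
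$$Z=[\,y,\ \xi,\ g_1,\dots,g_q\,]$$
therefore has i.i.d. $N(0,1/m)$ entries. By the symmetry of $W$,
$$Wv_t=g_t+\sum_{s<t}\big(\langle v_t,g_s\rangle-\langle v_s,g_t\rangle\big)v_s+(\sqrt2-1)\langle v_t,g_t\rangle v_t.\tag{7}$$

Let $\mathsf e_y,\mathsf e_\xi,\mathsf e_1,\dots,\mathsf e_q$ be the coordinate vectors indexing the columns of $Z$. Put
$$\phi_0=\alpha\mathsf e_y+\mathsf e_\xi,\qquad\phi(v)=\lambda\langle y,v\rangle\mathsf e_y+\sum_t\langle v,v_t\rangle\mathsf e_t .$$
Then $b=Z\phi_0$. For $v\in\operatorname{span}(v_1,\dots,v_t)$, equation (7) shows that both $\phi(v)$ and $Mv-Z\phi(v)$ are determined by $v$ and by $v_s,Z^\top v_s$ for $s\le t$. So an observer of $Z$ can simulate the algorithm.

For a subspace $U$ of the query span, let $\Phi(U)=\mathbb R\phi_0+\phi(U)$. Since $\|x\phi_0+\phi(v)\|^2\ge x^2+\|v\|^2$, Cauchy–Schwarz gives
$$\|P_{\Phi(U)}\mathsf e_y\|^2\le\psi(\|P_Uy\|^2).\tag{8}$$

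**Step 2: What each coordinate reveals.** Consider an observer that reads:

- $b$, and each $Z^\top v_t$ as soon as $v_t$ is determined;
- $Z\phi(v)$ for every query in the phases before $j$;
- $(Z\phi(v))_S$ for every adaptive query $(S,v)$ of phase $j$.

It stops after reading $Z^\top v_t$ for the batch of phase $j$, without answering that batch. It then knows $V_j$ and $P_{V_j}y$.

Let $U_i$ be the span of $V_{j-1}$ and of those adaptive queries of phase $j$ whose mask contains $i$. Row $i$ of $Z$ has been read along $\Phi(U_i)$. At most $q(q+2)$ other functionals have been read, and each lowers $\operatorname{tr}\Sigma$ by at most $1/m$. By (5) and (8),
$$e_j\le\psi\Big(\mathbb E\,\frac1m\sum_i\|P_{U_i}y\|^2\Big)+o(1).\tag{9}$$

**Step 3: New information cannot be concentrated on a small set.** Let $\Pi_0$ and $\Pi_1$ project on $\Phi(V_{j-1})$ and $\Phi(V_j)$. Put
$$\sigma_0=\|\Pi_0\mathsf e_y\|^2,\quad\sigma_1=\|\Pi_1\mathsf e_y\|^2,\quad\zeta_0=Z\Pi_0\mathsf e_y,\quad\zeta_1=Z(\Pi_1-\Pi_0)\mathsf e_y .$$
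W.h.p. $\|Z^\top Z-I\|=o(1)$. Up to $o(1)$, we then have
$$\|\zeta_0\|^2=\sigma_0,\qquad\|\zeta_1\|^2=\sigma_1-\sigma_0,\qquad\langle\zeta_0,\zeta_1\rangle=0.\tag{10}$$

Now consider a second observer. It reads $b$, and then reads $Z^\top v_t$ and $Z\phi(v_t)$ for each $t$ in turn. Just before it reads $Z^\top v_t$, the functionals $v_t^\top Zx$ with $x\perp\Phi(\operatorname{span}(v_1,\dots,v_{t-1}))$ are orthogonal to all earlier ones. They are thus conditionally centered, with variance $\|x\|^2/m$. Summing over $t$ shows that $P_{V_{j-1}}Z(I-\Pi_0)$ and $P_{V_j}Z(I-\Pi_1)$ have expected squared Frobenius norm at most $q(q+2)/m$. Hence w.h.p.
$$\|P_{V_{j-1}}Z(I-\Pi_0)\|=o(1),\qquad\|P_{V_j}(y-\zeta_0-\zeta_1)\|=o(1).\tag{11}$$

For $J\subset[m]$ with $|J|\le m/100$, let
$$G_J=V_{j-1}+\mathbb R\zeta_0+\mathbb R^J .$$
For fixed $J$, the second observer knows $G_J$ at the end of phase $j-1$. Given its readings at that time, $(P_{G_J}-P_{V_{j-1}})Z(I-\Pi_0)$ is, in orthonormal bases, an i.i.d. $N(0,1/m)$ block. Its size is at most $(m/100+1)\times(q+2)$. Its norm therefore exceeds $0.49+o(1)$ with probability at most $2e^{-0.076m}$.

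There are at most $(100e)^{m/100}\le e^{0.057m}$ such sets $J$. A union bound and (11) give $\|P_{G_J}Z(I-\Pi_0)\|\le1/2$ for all of them simultaneously, w.h.p. Consequently,
$$\|P_{G_J}\zeta_1\|^2\le\tfrac14(\sigma_1-\sigma_0)\qquad\text{for all }|J|\le m/100.\tag{12}$$
This uniformity is what allows the masks to be adaptive.

**Step 4: Averaging over coordinates.** Let $J_i$ be the union of the masks of phase $j$ that contain $i$. The phase is sparse, so $\sum_i|J_i|\le m^2/300$. At least two thirds of the indices therefore have $|J_i|\le m/100$. For these indices $U_i\subset V_j\cap G_{J_i}$, and (10)–(12) give
$$\|P_{U_i}y\|^2\le\|\zeta_0+P_{G_{J_i}}\zeta_1\|^2+o(1)\le\sigma_0+\tfrac14(\sigma_1-\sigma_0)+o(1).$$
For the other indices, $U_i\subset V_j$ gives $\|P_{U_i}y\|^2\le\sigma_1+o(1)$. The average over $i$ is thus at most $(\sigma_0+\sigma_1)/2+o(1)$.

By (8), $\mathbb E(\sigma_0+\sigma_1)/2\le\psi(\bar e)$. Substituting in (9) proves the claim. Since $\psi$ is affine, the claim survives averaging over the seed and $W'$.

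### 3) Single-device phase

Here and in the next case, the observer reads the original Gaussian variables. It reads $b$, and it reads $\langle y,v\rangle$ as soon as a vector $v$ is submitted. After that reading, $Mv=Wv+\lambda\langle y,v\rangle y$ is linear in $(W,y)$ with known coefficients. For the batch of phase $j$, it reads only the numbers $\langle y,v\rangle$.

Write $y_0=P_{V_{j-1}}y$ and $y_1=P_{V_j}y-y_0$. For $\Delta\perp V_j$ and $x\in V_j$, put $\Delta\odot x=\Delta x^\top+x\Delta^\top$. This matrix maps $v\in V_j$ to $\langle x,v\rangle\Delta$. As a perturbation of a GOE matrix, its standardized squared length is
$$\frac m2\|\Delta\odot x\|_F^2=m\|x\|^2\|\Delta\|^2 .$$

In a single-device phase, let the observer read $Mv$ and $W'v$ for all vectors of earlier phases. For the current adaptive queries, it reads only their sum. Consider the perturbation
$$\dot y=\Delta,\quad\dot\xi=-\alpha\Delta,\quad\dot W=-\lambda\Delta\odot(y_0+y_1/2),\quad\dot W'=-\lambda\Delta\odot(y_1/2).$$
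It leaves $b$ and every reading $\langle y,v\rangle$ unchanged. It changes $Mv$ by $\frac\lambda2\langle y_1,v\rangle\Delta$ and $W'v$ by the opposite amount. Both changes vanish for $v\in V_{j-1}$, and their sum always vanishes. The perturbation is therefore in the kernel, and (6) holds with
$$s=\alpha^2+\lambda^2\big(\|y_0\|^2+\tfrac12\|y_1\|^2\big).\tag{13}$$
Since $\mathbb Es=\psi(\bar e)$, inequality (5) proves the claim.

### 4) Single-mask phase

For every earlier query $(u,v)$, let the observer read $Mv$, $Xv$ and $X^\top(u+Xv)$. For a current adaptive query, it reads $Xv$ and then
$$X^\top(u+Xv)-\beta Mv .$$
These readings determine the gradients of $F_1$.

The mask omits at least $10m$ coordinates. Hence it omits a set $D$ of at least $9m$ coordinates of $u$. Let $\Omega$ be the space of vectors supported on $D$ that are orthogonal to $u$ and $Xv$ for all earlier queries. Then $\dim\Omega\ge9m-2q$.

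The functionals $\omega^\top Xv$ with $\omega\in\Omega$ and $v\perp V_{j-1}$ are orthogonal to everything read before the phase. They therefore form a fresh Gaussian block, whose least singular value is w.h.p. at least $\sqrt{2m/d'}=\sqrt{2\beta}$. Also $X^\top\Omega\perp V_{j-1}$. On this event there is $\omega\in\Omega$ with
$$X^\top\omega=y_1,\qquad\|\omega\|^2\le\frac{\|y_1\|^2}{2\beta}.$$

For $\Delta\perp V_j$, consider
$$\dot y=\Delta,\quad\dot\xi=-\alpha\Delta,\quad\dot W=-\lambda\Delta\odot y_0,\quad\dot X=\beta\lambda\,\omega\Delta^\top .$$
This leaves $b$, $\langle y,v\rangle$ and $Xv$ unchanged, and it changes $Mv$ by $\lambda\langle y_1,v\rangle\Delta$. We have $\langle\omega,u\rangle=0$ for earlier queries by the definition of $\Omega$, and for current adaptive queries because $u_D=0$. So $X^\top(u+Xv)$ changes by $\beta\lambda\langle y_1,v\rangle\Delta$.

Both changes vanish for earlier queries, and they cancel in the current readings. The perturbation is thus in the kernel. The standardized squared length of $\dot X$ is
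$$d'\beta^2\lambda^2\|\omega\|^2\|\Delta\|^2\le\frac m2\lambda^2\|y_1\|^2\|\Delta\|^2 .$$
So (6) holds w.h.p. with $s$ as in (13), and (5) finishes the proof. ∎

## Appendix D: Proofs of Theorems 1–4

The exchanges of a round can be simulated in any order. Any run of exchanges with $\sum p^2\le1/300$ fits in the adaptive part of one sparse phase, whatever the numbers of local steps. Additive constants in the phase counts below are absorbed because $C_0$ is large.

### 1) Theorem 1

Put $x_t=\sum_kp_{k,t}^2$.

For sufficiency, group consecutive rounds until $\sum_t\min\{1,x_t\}$ reaches $64$. Each group uses less than $65$ units of $\mathcal C$ and yields one full gradient by Lemma 1. Now apply Lemma 2(a).

For necessity, use Instance I. Add rounds to the adaptive part of a sparse phase as long as their total $x_t$ is at most $1/300$. The next round becomes the batch. This is allowed because all queries of a one-step round are chosen before any is answered. Every phase but the last uses more than $1/300$ units of $\mathcal C$. Hence $n\le300\,\mathcal C+1$, and Proposition 1 applies. ∎

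### 2) Theorem 2

Put $p=1-\gamma$. By Lemma 1, a full gradient costs $\lceil64/p^2\rceil$ exchanges. The upper bound follows from Lemma 2(b) when $\gamma\le1/2$, and from Lemma 2(a) otherwise.

Now suppose an $\epsilon$-accurate algorithm uses $N$ exchanges. On Instance III, each exchange is a single-mask phase. Proposition 1 gives $N\gtrsim\sqrt{\gamma\kappa}\ln(1/\epsilon)$, which proves the claim when $p^2>1/600$. When $p^2\le1/600$, use Instance I. The exchanges fit in at most $600p^2N+1$ sparse phases, so $N\gtrsim\ell/p^2$. ∎

### 3) Theorem 3

Use Instance II for the given device $k$. Make each of its exchanges with $p_{k,t}^2>1/600$ a single-device phase. Pack the work before, between and after these phases greedily into sparse phases. The other devices query only $W'$ or zero, which a sparse phase allows freely.

Each sparse phase that is closed for lack of room contains more than $1/600$ of $\sum_tp_{k,t}^2$. Thus $n\le1200\sum_tp_{k,t}^2+1$, and Proposition 1 gives the necessary condition.

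For fixed rates, apply Lemma 1 to each $f_k$. A full gradient of $F$ takes $\max_k\lceil64/p_k^2\rceil$ rounds. Lemma 2(a) gives the matching upper bound. ∎

### 4) Theorem 4(a)

*Upper bound.* Round a solution of $\mathscr P$ down to admissible keep rates. Its Euclidean norm drops by at most $2\sqrt K/d\le1/2$. By Theorem 1, $O(\ell)$ rounds suffice, each lasting at most $2\Lambda$. Alternatively, device $k$ runs Lemma 2(a) alone in time $a_k+O(c_k\ell)$.

*Lower bound.* Use Instance I, and set
$$\Lambda'=\min\Big\{\Lambda,\ \min_k(c_k+a_k/\ell)\Big\},\qquad\eta=\Lambda'/40 .$$
We must show $\mathcal T\gtrsim\eta\ell$, so we may assume $\mathcal T\le\eta\ell$. Call a round *short* if $\mathcal T_t\le\eta$, and *long* otherwise.

By (1), a short round has $x_t\le(\mathcal T_t/\Lambda)^2\le\mathcal T_t/(1600\eta)$. So consecutive short rounds of total duration at most $2\eta$ fit in one sparse phase. Pack them greedily. Every such phase but the last either lasts more than $\eta$ or is followed by a long round. There are thus at most $\mathcal T/\eta+1$ of them.

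For a long round, let $s=\lceil\mathcal T_t/\eta\rceil$. Simulate the first $s$ local steps of all devices by $s$ batches. By (1), every device with steps remaining has $c_kp_{k,t}\le\eta$. Split these devices into groups as follows.

- A device with $a_kp_{k,t}>\eta$ forms its own group. Since $a_kp_{k,t}\le\mathcal T\le\eta\ell$, we have $(c_k+a_k/\ell)p_{k,t}\le2\eta$. Hence $p_{k,t}\le1/20$.
- The others are grouped greedily, closing a group as soon as its sum of $a_kp_{k,t}$ exceeds $\eta$. The keep rates of a group satisfy $\|p\|_\star\le2\eta$. Hence $\|p\|_2\le2\eta/\Lambda\le1/20$.

The remaining steps of each group fit in one sparse phase. By (1), there are at most $s+1$ groups. The long round therefore uses at most $2s+1\le5\mathcal T_t/\eta$ phases.

With one more phase for the output, $n\le6\mathcal T/\eta+2$. Proposition 1 gives $\mathcal T\gtrsim\eta\ell$. ∎

### 5) Theorem 4(b)

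Since $p_{k,t}\le1-\gamma$, Theorem 3 gives $\sum_tp_{k,t}\gtrsim\ell/(1-\gamma)$ for every $k$. Summing (1) over the rounds proves the lower bound.

For the upper bound, use the common rate $\gamma$, one local step, and $\rho_k\propto a_k$. This takes $O(\ell/(1-\gamma)^2)$ rounds, each lasting $(1-\gamma)(\sum_ka_k+\max_kc_k)$. ∎

### 6) The benchmark in Corollary 1

Without dropout, $\mathcal T\ge a$ and $\mathcal T\ge c\sum_tE_t$, where $E_t$ is the largest step count of an active device in round $t$. That round can be simulated by $E_t$ batches. Proposition 1 gives $\sum_tE_t\gtrsim\ell$, so $\mathcal T\gtrsim a+c\ell$. A single device attains this order. ∎
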